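# Selective Attention with False Memories: An Exact Threshold for Eventual Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Will someone who glances at an important variable now and then eventually find out that it matters? In the continuous attention version of Schwartzstein's (2014) model he will. I show that this guarantee is lost if any fixed positive fraction of unattended values is replaced by random guesses that the agent mistakes for observations, and I find the exact condition that restores it. Covariates are finite, the outcome is uncertain given what the agent always observes, and guesses can take every value. An agent who assigns probability $\pi$ to the variable mattering attends with probability $F(\pi)\in(0,1)$, where $F$ is nondecreasing and tends to one as $\pi\to1$. He learns almost surely if and only if $\sum_n F(1/n)^k=\infty$, where $k$ is the number of parameters the variable adds to his model. When the series converges and his prior is small, his chance of ever learning equals that prior up to logarithmic factors, even if the variable determines the outcome. (JEL: C11, D83, D91)

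## 1. Introduction

People often remember details they never noticed. Visitors to an office later recall books that were not there (Brewer and Treyens 1981). A manager asked whether the floor was clean on the day of a bad batch may give an answer although he did not look. If he reasons from such answers, the few days on which he did look are mixed in with many on which he guessed.

Schwartzstein (2014) studies an agent whose attention to a variable $z$ rises with his belief that $z$ predicts an outcome. Unattended values are stored as missing. With a fixed cost of attention, the agent may ignore $z$ forever. When the cost fluctuates with a continuous, positive density, however, he almost surely learns that $z$ matters, whatever his prior. Neglect can then last a long time, but it ends. Section 6 of that article mentions an alternative in which unattended values are filled in at random, and observes that neglect would then deepen the agent's skepticism. It leaves open whether he would still learn.

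In this paper I determine how far the eventual learning result extends in this direction. Guesses carry no information about the outcome, so at any fixed positive level of attention the agent's memories still reveal that $z$ matters. But guesses dilute the evidence, and in the meantime Bayes' rule penalizes the larger model. Attention falls, which dilutes the evidence further.

Section 2 presents the model and its assumptions. Section 3 shows that the agent becomes certain either that $z$ matters or that it does not, and gives a necessary and sufficient condition for the first outcome to have probability one. The condition involves only the attention rule and a count of parameters. It does not involve the size of the effect of $z$. When it fails, I determine the probability of learning for small priors up to logarithmic factors.

Section 4 shows that the condition fails under Schwartzstein's assumptions, however rare guesses are. Section 5 gives applications, Section 6 discusses related work, and Section 7 concludes. Proofs are in the Appendix.

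## 2. Model

### 2.1. Setup

The environment and prior are those of Schwartzstein (2014). Each period, covariates $(x,z)$ are drawn independently from a strictly positive distribution $g$ on a finite set $X\times Z$. The outcome $y\in\{0,1\}$ equals one with probability $\theta_0(x,z)\in[0,1]$. Write $p(x)=\sum_z g(z|x)\theta_0(x,z)$. I allow $|X|=1$.

The agent stores a *record* $(x,\hat z,y)$. The recalled value $\hat z$ lies in a set $\hat Z$, which is either $Z$ or $Z\cup\{\varnothing\}$, where $\varnothing$ stands for a missing value.

He entertains four models, in which the success probability depends on $(x,\hat z)$, on $x$ only, on $\hat z$ only, or on neither. He regards the importance of $x$ and of $z$ as independent events, with prior probabilities $\pi_X\in(0,1]$ and $\pi_Z\in(0,1)$. Within each model, the free success probabilities are independent, with a common density $\psi$ that is continuous and strictly positive on $[0,1]$.

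**ASSUMPTION 1.** (i) $\theta_0(x,z)\ne\theta_0(x,z')$ for some $x,z,z'$. (ii) Either $p$ is not constant or $\pi_X=1$. (iii) $0<p(x)<1$ for every $x$.

Parts (i) and (ii) follow from Schwartzstein's Assumptions 1 and 2. Part (iii) says that $x$ alone never settles the outcome.

### 2.2. Selective Attention and Filling In

Let $\hat\pi_t$ be the agent's posterior probability that $z$ is important after $t$ periods. In period $t+1$ he attends if $\hat\pi_t$ exceeds a cost $b_{t+1}$. Costs are i.i.d. and independent of everything else. He therefore attends with probability $\eta_t=F(\hat\pi_t)$, where $F(\pi)=\Pr(b<\pi)$.

**ASSUMPTION 2.** $0<F(\pi)<1$ for $0<\pi<1$, and $F(\pi)\to1$ as $\pi\to1$.

When he attends, $\hat z=z$. Otherwise $\hat z$ is drawn from a distribution $q(\cdot|x)$, independently of $(z,y)$ given $x$.

**ASSUMPTION 3.** $q(\hat z|x)>0$ for all $x\in X$ and $\hat z\in\hat Z$. The agent is naive: he applies Bayes' rule to the likelihood of the outcomes given $(x,\hat z)$, as though every record were accurate.

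The leading case is *guessing at rate* $\varepsilon\in(0,1]$. An unattended value is replaced by a uniform draw from $Z$ with probability $\varepsilon$, and by $\varnothing$ otherwise. The excluded case $\varepsilon=0$ is Schwartzstein's model. The case $\varepsilon=1$, with $\hat Z=Z$, is the alternative he mentions.

Adding $z$ to a model that contains $x$ raises the number of parameters by
$$k=|X|\,(|\hat Z|-1).$$

### 2.3. Discussion of Assumptions

The function $F$ need not be continuous or behave like a power near zero. Guesses may be well calibrated, in the sense that $q(z|x)=g(z|x)$. They do not depend on the outcome or on the agent's beliefs, so they involve no confirmatory bias. The substantive restrictions are that every value of $z$ is sometimes guessed and that the agent does not discount his guesses.

## 3. Long-Run Beliefs

**DEFINITION 1.** The agent *learns* if $\hat\pi_t\to1$. He *dismisses* $z$ if $\hat\pi_t\to0$.

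Assumptions 1–3 are maintained throughout.

**PROPOSITION 1.** *Almost surely, one of the following occurs.*

1. *The agent learns, his probability of attending tends to one, and his forecast at each attended $(x,z)$ tends to $\theta_0(x,z)$.*
2. *The agent dismisses $z$, becomes certain of the model in which only $x$ matters, and his forecasts tend to $p(x)$.*

The main result says when the second outcome can happen.

**PROPOSITION 2.** *The agent learns almost surely if and only if*
$$\sum_{n=1}^{\infty}F(1/n)^k=\infty. \tag{1}$$
*If (1) fails, then for every $\pi_Z\in(0,1)$ there is positive probability that $\hat\pi_t=t^{-k/2+o(1)}$.*

In terms of costs, (1) says that $E[1/\max(b_1,\dots,b_k)]=\infty$.

For intuition, consider an agent who has mostly guessed for $t$ periods. The penalty for $k$ extra parameters brings his belief down to about $t^{-k/2}$. Over the next $t$ periods he makes about $tF(t^{-k/2})$ real observations, which compete with noise of order $\sqrt t$ from his guesses. The two balance when $F(\pi)$ is about $\pi^{1/k}$.

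The exact boundary is set by lucky runs of guesses. An apparent effect of size $\delta$, pointing in the right direction, sustains itself once attention is of order $\delta$. Suppose that this much attention requires a belief of $1/H(\delta)$. Effects of size $\delta$ have prior mass of order $\delta^k$, so noise lifts them to the required belief with probability of order $\min\{1,\delta^kH(\delta)\}$. The sum of these probabilities over $\delta=2^{-j}$ diverges exactly when (1) holds. The proof shows that the opportunities at different scales are nearly uncorrelated, and that attention below the self-sustaining level cannot accumulate enough to change the answer.

When (1) fails, dismissal is the usual outcome for a skeptical agent.

**PROPOSITION 3.** *Suppose (1) fails, and fix all primitives other than $\pi_Z$. There is a constant $C$ such that, for all sufficiently small $\pi_Z$,*
$$\frac{\pi_Z}{(\log(1/\pi_Z))^{C}}\ \le\ \Pr(\text{the agent learns})\ \le\ \pi_Z(\log(1/\pi_Z))^{C}.$$

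The strength of the effect of $z$ can change the logarithmic factor, but not the power of $\pi_Z$.

## 4. Continuous Attention

Schwartzstein's *continuous attention assumptions* require $F$ to have a continuous, strictly positive density on $[0,1]$. Under them, an agent who never guesses learns almost surely (Schwartzstein 2014, Section 4 and Proposition 5). They also make $F(1/n)$ of order $1/n$, so (1) holds only if $k=1$.

**COROLLARY 1.** *Under the continuous attention assumptions, the agent learns almost surely if and only if $|X|=1$ and $|\hat Z|=2$. In particular, if $|X|\ge2$ and he guesses at any fixed rate $\varepsilon>0$, then he dismisses $z$ with positive probability, and this probability tends to one as $\pi_Z\to0$.*

The order of limits matters. The corollary fixes $\varepsilon$ first. It does not say that the probability of dismissal stays large as $\varepsilon\to0$ at a fixed prior.

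Proposition 2 also shows how much more attention is needed. If $F(\pi)=\pi^\alpha$, learning is guaranteed exactly when $\alpha\le1/k$. If $F(\pi)$ is of order $\pi^{1/k}(\log(1/\pi))^{-\beta}$ near zero, it is guaranteed exactly when $\beta\le1/k$.

Without guesses, attending infinitely often is enough for learning. With guesses, the number of real observations that can go to waste is about $\sqrt t$. Let $N_t$ be the number of attended periods up to $t$.

**COROLLARY 2.** *Almost surely, if the agent dismisses $z$ then $N_t=O(\sqrt{t\log t})$. The exponent $1/2$ cannot be lowered: if $F(\pi)=\pi^\alpha$ with $1/k<\alpha<2/k$, then with positive probability he dismisses $z$ while $N_t=t^{1-\alpha k/2+o(1)}$.*

## 5. Applications

*Stereotyping.* In Schwartzstein's example there are two groups and two situations. Everyone is friendly at play and unfriendly at work, but the agent meets one group more often at work. Let $F(\pi)=\pi$. An agent who stores unnoticed situations as missing is sure to discover that the situation matters. Now let him fill in one unnoticed situation in a thousand. With positive probability he becomes certain that group membership matters and the situation does not. If he starts out sufficiently skeptical, this probability is close to one.

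*The process of discovery.* In the same example, let $F(\pi)=\sqrt\pi$ and $\varepsilon=1$. Then $k=2$ and discovery is certain. Now enlarge $x$ to include a binary trait that is always noticed and is independent of everything else. The relative entropy distance that governs Schwartzstein's Proposition 5 is unchanged. But now $k=4$, and a sufficiently skeptical agent almost never makes the discovery. Noticing an irrelevant detail can thus turn certain learning into nearly certain failure.

## 6. Relationship to Existing Literature and Alternative Approaches

The model and the idea of random filling in are due to Schwartzstein (2014). Gagnon-Bartsch, Rabin, and Schwartzstein (2023) study which wrong theories survive when the theory directs attention. Fudenberg, Lanzani, and Strack (2024) study limit behavior when recall is selective and the agent is naive about it.

The closest result I know is that of Frick, Iijima, and Ishii (2023). They show that where learning is slow, as under costly information acquisition, an arbitrarily small misspecification can cause extreme mislearning. In their information acquisition example, the misperception eventually outweighs the signal, so that a wrong state fits better. Here, at every positive level of attention, the model containing $x$ and $z$ fits the distribution of records exactly, and no model omitting $z$ does. Comparisons of fit therefore do not decide the outcome, which depends on dimension as in (1).

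The penalty on extra parameters is classical (Schwarz 1978). Jin (2026) uses it to select among equally well-fitting explanations when an agent chooses from finitely many actions. Zero attention is a rest point of that kind here. Proposition 2 determines whether an agent whose attention is always positive can converge to it.

The proofs borrow mixture martingales from the theory of boundary crossing (Robbins and Siegmund 1970). Sasai, Miyabe, and Takemura (2019) use mixtures of the products employed below to prove the Kolmogorov–Erdős integral test, and Lemma A.4 is a variant of the divergence half of that test. Its covariance bound is a weak form of the maximal correlation inequality of Dembo, Kagan, and Shepp (2001). Concave transforms of likelihood ratios also appear in Frick, Iijima, and Ishii (2023). The additional difficulty here is that beliefs feed back into the drift of the data at every scale.

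I have not treated an agent who corrects for his guesses, or one who always fills in the same default value. Both fall outside Assumption 3.

## 7. Conclusion

Eventual learning under continuous attention depends on the agent keeping what he saw separate from what he did not. Under the assumptions of this paper, any positive rate of guessing removes the guarantee. It is restored exactly when low attention costs are common enough to satisfy (1), a requirement that tightens with every parameter the neglected variable would add.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. Unless noted otherwise, they may depend on all primitives except $\pi_Z$. I write $a\asymp a'$ for $ca'\le a\le Ca'$. Let $\rho=\pi_Z/(1-\pi_Z)$ and $O_t=\hat\pi_t/(1-\hat\pi_t)$, and let $\mathcal F_t$ be generated by the first $t$ records. Ville's inequality states that a nonnegative supermartingale starting at $a$ ever reaches $a'$ with probability at most $a/a'$.

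### A.1. Preliminaries

Let $Q$ and $R$ be the laws of an unattended and an attended record. They have the same $(x,y)$ marginal. The law $Q$ has full support and makes $\hat z$ and $y$ independent given $x$. Given $\mathcal F_t$, the next record has law $Q+\eta_t(R-Q)$.

The functions $(y-p(x))a(x,\hat z)$ with $\sum_{\hat z}q(\hat z|x)a(x,\hat z)=0$ for every $x$ form a $k$-dimensional subspace of $L^2(Q)$. It is the orthogonal complement of the span of all functions of $(x,y)$ and of $(x,\hat z)$. Collect an orthonormal basis in a vector $\xi$. Then
$$E_Q\xi=0,\qquad E_Q\xi\xi^{\top}=\mathrm{Id},\qquad v:=E_R\xi\neq0.$$
To see the last claim, fix $(x^*,z^*)$ with $\theta_0(x^*,z^*)\ne p(x^*)$, and take $a=\mathbf 1\{x=x^*\}(\mathbf 1\{\hat z=z^*\}-q(z^*|x^*))$. The resulting function has $R$-mean $g(x^*,z^*)(\theta_0(x^*,z^*)-p(x^*))\neq0$.

Let $\xi_t$ be the value of $\xi$ at record $t$, so that $E[\xi_{t+1}|\mathcal F_t]=\eta_tv$. Put $S_t=\sum_{s\le t}\xi_s$, $B=\max|\xi|$, and $\delta_j=2^{-j}$. Fix $j_0\ge1$ with $B\delta_{j_0}\le1/2$, and let $U=\{u\in\mathbb R^k:|u|\le\delta_{j_0}\}$. For $u\in U$ and $\Gamma\subseteq U$ of positive volume, define
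$$\Lambda_t(u)=\prod_{s\le t}(1+u\cdot\xi_s),\qquad I_t(\Gamma)=\int_\Gamma\Lambda_t(u)\,du,\qquad L_t=I_t(U).$$
Then
$$I_{t+1}(\Gamma)=I_t(\Gamma)\,(1+\bar u_t\cdot\xi_{t+1}), \tag{A.1}$$
where $\bar u_t$ is the mean of the density proportional to $\Lambda_t$ on $\Gamma$. It lies in the closed convex hull of $\Gamma$, and the last factor lies in $[1/2,3/2]$.

Let $P_t$ be the empirical distribution of the first $t$ records. Call date $t$

- *regular* if $P_t$ is within distance $t^{-0.45}$ of the segment joining $Q$ and $R$;
- *near* if $\|P_t-Q\|\le2t^{-0.4}$;
- *far* if $\|P_t-Q\|\ge t^{-0.4}$.

A date can be both near and far. For large $t$, if $t$ is not far, then $t$ and $t+1$ are both near.

**LEMMA A.1.** *Let $A_t=\sum_{s<t}\eta_s$. Almost surely,*
$$t(P_t-Q)=A_t(R-Q)+O(\sqrt{t\log\log t}).$$
*Hence all large dates are regular and $S_t=A_tv+O(\sqrt{t\log\log t})$. The probability of an irregular date $t\ge n$ is at most $\epsilon_n:=C\exp(-cn^{0.1})$. This bound also holds conditional on any history with $\|P_n-Q\|\le n^{-0.45}/2$.*

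*Proof.* The process $t(P_t-Q)-A_t(R-Q)$ is a martingale with bounded increments. The first claim follows from the maximal Azuma inequality at dyadic times and the Borel–Cantelli lemma. Irregularity at $t$ requires this martingale to have norm above $t^{0.55}$. In the conditional case, it requires its increment since $n$ to have norm above $t^{0.55}/2$. Apply Azuma's inequality and sum over $t\ge n$. ∎

**LEMMA A.2.** *There is $t_0$, independent of $\pi_Z$, such that the following hold for $t\ge t_0$.*

*(a) If $t$ is near, then*
$$O_t\asymp\rho L_t\asymp\rho\,t^{-k/2}e^{|S_t|^2/(2t)},\qquad \frac{\Lambda_t(u)}{L_t}\le Ct^{k/2}e^{-ct|u-S_t/t|^2}\quad(u\in U).$$

*(b) If $t$ is regular and far, then $O_t\ge\rho\exp(ct^{0.2})$.*

*Proof.* Denote the marginal likelihoods of the four models by $m_{XZ},m_X,m_Z,m_0$. Then
$$O_t=\rho\,\frac{\pi_Xm_{XZ}+(1-\pi_X)m_Z}{\pi_Xm_X+(1-\pi_X)m_0}. \tag{A.2}$$
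Each marginal likelihood is a product with one factor per free parameter. Consider a factor $m$ based on $n$ observations, with maximized likelihood $m^*$. Since $\psi$ is bounded above and away from zero, the beta integral gives
$$c\,m^*/(n+1)\le m\le m^*. \tag{A.3}$$
By Stirling's formula, $m\asymp n^{-1/2}m^*$ when the success frequency is bounded away from 0 and 1.

Suppose $\pi_X<1$. Then $p$ is not constant, so under $Q$ the variables $x$ and $y$ have positive mutual information, both unconditionally and given $\hat z$. By continuity and (A.3), $m_0/m_X\le e^{-ct}$ at large dates that are near or regular, and $m_Z/m_{XZ}\le e^{-ct}$ at large near dates.

Let $J(P)$ be the mutual information of $y$ and $\hat z$ given $x$ under $P$. The ratio of the maximized likelihoods of models $XZ$ and $X$ is $e^{tJ(P_t)}$. So, for any $\pi_X$ and large $t$,
$$O_t\asymp\rho\,t^{-k/2}e^{tJ(P_t)}\ \text{ if $t$ is near},\qquad O_t\ge c\rho\,t^{-|X||\hat Z|}e^{tJ(P_t)}\ \text{ if $t$ is regular}. \tag{A.4}$$

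(a) Conditional independence under $Q$ gives
$$J(P)=\mathrm{KL}(P\|Q)-\mathrm{KL}(P_{xy}\|Q_{xy})-\mathrm{KL}(P_{x\hat z}\|Q_{x\hat z})+\mathrm{KL}(P_x\|Q_x).$$
Up to $O(\|P-Q\|^3)$, each divergence is half the squared $L^2(Q)$ norm of the corresponding conditional expectation of $P/Q-1$. The alternating sum leaves the projection onto the span of $\xi$. Thus $J(P)=\frac12|E_P\xi|^2+O(\|P-Q\|^3)$, and at near dates $tJ(P_t)=|S_t|^2/(2t)+O(t^{-0.2})$.

At large near dates, $E_{P_t}\xi\xi^\top=\mathrm{Id}+O(t^{-0.4})$. The Hessian of $\log\Lambda_t$, which is $-tE_{P_t}[\xi\xi^\top/(1+u\cdot\xi)^2]$, therefore has eigenvalues in $[-Ct,-ct]$ throughout $U$. At $\hat u=S_t/t=O(t^{-0.4})$, Taylor expansion gives
$$\log\Lambda_t(\hat u)=|S_t|^2/(2t)+O(t^{-0.2}),\qquad \nabla\log\Lambda_t(\hat u)=O(t^{0.2}).$$
Hence, on $U$,
$$-C-Ct|u-\hat u|^2\le\log\Lambda_t(u)-|S_t|^2/(2t)\le C-ct|u-\hat u|^2.$$
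Integrating and using (A.4) proves (a).

(b) Here $P_t$ is within $t^{-0.45}$ of $Q+\alpha(R-Q)$ for some $\alpha\ge ct^{-0.4}$. Define the polynomial
$$\Delta(P)=P(x^*,z^*,y=1)\,P(x^*)-P(x^*,z^*)\,P(x^*,y=1).$$
Its value at $Q+\alpha(R-Q)$ is $\alpha\, g(x^*)g(x^*,z^*)(\theta_0(x^*,z^*)-p(x^*))$. So $|\Delta(P_t)|\ge ct^{-0.4}$ for large $t$. Pinsker's inequality gives $J\ge2\Delta^2$, and (A.4) completes the proof. ∎

Let $n_0=n_0(\rho)$ be the first date, no earlier than $t_0$, at which the bound in (b) exceeds one. Then $n_0=O(\log^5(1/\rho))$ as $\rho\to0$. Every date is near or far, so there is a constant $\kappa>0$ such that
$$O_t\ge\min\{1,\kappa\rho L_t\}\qquad\text{at every regular date }t\ge n_0. \tag{A.5}$$

### A.2. Self-Sustaining Attention and Proposition 1

Let $D$ be the closed ball with center $\gamma v$ and radius $\gamma|v|/2$. Fix $\gamma>0$ small enough that $D\subset U$ and
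$$2B^2|u|^2\le u\cdot v,\qquad |u||v|\le3\,u\cdot v\qquad(u\in D). \tag{A.6}$$
These inequalities also hold on $\delta D$ for $0<\delta\le1$. Call date $t$ *primed* if there are $\delta\in(0,1]$ and $\lambda\ge2$ such that
$$F(1/\lambda)\ge\delta\qquad\text{and}\qquad\kappa\rho I_t(\delta D)\ge4/\lambda.$$

**LEMMA A.3.** *For $n\ge n_0$, let $\mathcal E_n$ be the event that the agent learns or some date $s\ge n$ is irregular. At every primed date $t\ge n$, $\Pr(\mathcal E_n|\mathcal F_t)\ge1/2$. Almost surely, if infinitely many dates are primed, the agent learns.*

*Proof.* Fix a primed history and its $\delta,\lambda$. Write $I_s=I_s(\delta D)$, and let $\sigma$ be the first $s\ge t$ with $\eta_s<\delta$. In (A.1), $\bar u_s=\delta u$ for some $u\in D$. Since $1/(1+\zeta)\le1-\zeta+2\zeta^2$ for $|\zeta|\le1/2$, (A.6) gives
$$E[I_s/I_{s+1}\,|\,\mathcal F_s]\le1-\eta_s\delta\,u\cdot v+2B^2\delta^2|u|^2\le1\qquad(t\le s<\sigma).$$
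By Ville's inequality, with conditional probability at least $1/2$ we have $I_{s\wedge\sigma}>I_t/2$ for all $s\ge t$. Consider this event.

If $\sigma$ is finite, it is irregular. Otherwise (A.5) would give $O_\sigma\ge2/\lambda$, hence $\hat\pi_\sigma\ge1/\lambda$ and $\eta_\sigma\ge\delta$. If $\sigma=\infty$, then $A_s$ grows linearly. By Lemma A.1 all large dates are then regular and far, so the agent learns by Lemma A.2(b). This proves the first claim.

By Lévy's zero–one law, $\Pr(\mathcal E_n|\mathcal F_t)\to\mathbf 1_{\mathcal E_n}$. So, almost surely, infinitely many primed dates imply $\mathcal E_n$ for every $n\ge n_0$. Only finitely many dates are irregular, which gives the second claim. ∎

*Proof of Proposition 1.* Take a path on which the almost sure conclusions above hold and $\hat\pi_t\not\to0$. In this proof, constants may depend on $\rho$ and on the path.

If all large dates are far, the agent learns. Otherwise there are infinitely many near dates with $O_t\ge c$. This is immediate if only finitely many dates are far. In the remaining case, infinitely many far dates follow a date that is not far. Such dates are near, and eventually have $O_t>1$.

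Along these near dates, Lemma A.2(a) gives $|S_t|\ge c\sqrt{t\log t}$. Put $\delta=A_t/(\gamma t)$. By Lemma A.1,
$$S_t/t=\delta\gamma v+o(\delta),\qquad t^{-1/2}=o(\delta),\qquad\delta\to0.$$
The density bound in Lemma A.2(a) then yields $I_t(\delta D)/L_t\to1$, so $\kappa\rho I_t(\delta D)\ge c$. Fix $\lambda\ge\max\{2,4/c\}$. Since $F(1/\lambda)>0$, all but finitely many of these dates are primed, and the agent learns.

It remains to identify the forecasts. Each parameter's posterior mean approaches the corresponding empirical frequency as its sample grows (Diaconis and Freedman 1990). If the agent dismisses $z$, the weight on model $X$ tends to one, because $\pi_X=1$ or $m_0/m_X\to0$. His forecasts then tend to $p(x)$.

If he learns, then $\eta_t\to1$ and $P_t\to R$, so model $XZ$ forecasts correctly in the limit. Model $Z$ does too if $\theta_0$ does not depend on $x$. Otherwise $x$ and $y$ are dependent given $z$ under $R$, and $m_Z/m_{XZ}\to0$ by (A.3). ∎

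### A.3. Proposition 2 When the Series Diverges

**LEMMA A.4.** *Suppose records are i.i.d. with law $Q$. Let $a_j\in(0,1/36]$, defined for all large $j$, have a divergent sum. Put $M^j_t=a_jI_t(\delta_jD)/\mathrm{vol}(\delta_jD)$. Almost surely, $M^j_t\ge1$ for pairs $(j,t)$ with both coordinates arbitrarily large.*

*Proof. Step 1: one scale.* The process $M^j$ is a martingale starting at $a_j$, and $|\bar u_t|\asymp\delta_j$ in (A.1). Use $E_Q(\bar u_t\cdot\xi)^2=|\bar u_t|^2$ and $\sqrt{1+\zeta}\le1+\zeta/2-\zeta^2/16$ for $|\zeta|\le1/2$. These give
$$E(M^j_t)^2\le a_j^2e^{C\delta_j^2t},\qquad E\sqrt{M^j_t}\le\sqrt{a_j}\,e^{-c\delta_j^2t}.$$
Thus $M^j_t\to0$. Its value when it first reaches one is at most $3/2$. By optional stopping, it reaches one with probability at least $2a_j/3$.

Let $T_j=4^j\log(1/a_j)$, and let $K$ be a large constant. Doob's inequality for $(M^j)^2$ bounds the probability that $M_t^j\ge1$ for some $t\le T_j/K$ by $a_j^{3/2}$. Ville's inequality for $\sqrt{M^j}$ gives the same bound for $t\ge KT_j$. So the event
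$$G_j=\{M^j_t\ge1\text{ for some }t\in[T_j/K,\,KT_j]\}$$
has probability at least $a_j/3$.

*Step 2: thinning.* Group the indices by $\lfloor\log_2T_j\rfloor$. Each group is finite. If $i<j$ are in the same group, then $\log(1/a_i)\ge\frac12 4^{j-i}\log(1/a_j)$, so $a_i\le a_j^{j-i+1}$. The largest index in a group therefore carries at least half of the group's sum. Keep only these indices. Then $\sum\Pr(G_j)$ still diverges, and each dyadic interval contains at most one $T_j$.

*Step 3: covariances.* Suppose $T_j\ge4K^2T_i$. The event $G_i$ depends only on the first $\lfloor KT_i\rfloor$ records. The event $G_j$ is invariant under permutations of the first $\lfloor T_j/K\rfloor$ records. These contain $h\ge cT_j/T_i$ consecutive disjoint blocks of length $\lfloor KT_i\rfloor$.

Let $f=\mathbf 1_{G_j}-\Pr(G_j)$, and let $f_l$ be its conditional expectation given block $l$. The $f_l$ are orthogonal and have equal variances, so
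$$0\le E\Big(f-\sum_lf_l\Big)^2=Ef^2-hEf_1^2.$$
Since $G_i$ depends only on the first block, the Cauchy–Schwarz inequality gives
$$|\mathrm{Cov}(\mathbf 1_{G_i},\mathbf 1_{G_j})|\le C\sqrt{T_i/T_j}\,\sqrt{\Pr(G_i)\Pr(G_j)}.$$
For $T_i\le T_j<4K^2T_i$, this bound follows directly from Cauchy–Schwarz. Summing the geometric factors, the variance of any partial sum of the $\mathbf 1_{G_j}$ is at most $C$ times its mean. The means diverge, so by Chebyshev's inequality infinitely many $G_j$ occur almost surely. Finally, $T_j\to\infty$. ∎

Now assume (1), and let
$$H(\delta)=\#\{n\ge2:F(1/n)\ge\delta\},$$
which may be infinite. Sorting the terms of (1) by size shows that $\sum_j\delta_j^kH(\delta_j)=\infty$. For large $j$, set
$$\lambda_j=\min\{H(\delta_j)+1,\ c_1\delta_j^{-k}\},\qquad a_j=\kappa\rho\lambda_j\,\mathrm{vol}(\delta_jD)/8,$$
where $c_1=c_1(\rho)>0$ is small enough that $a_j\le1/36$. Then $\lambda_j\ge2$, $F(1/\lambda_j)\ge\delta_j$, and $\sum a_j=\infty$.

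Draw a filled-in value in every period, whether or not it is used. Together with $(x_t,y_t)$, these values form *shadow records*, which are i.i.d. with law $Q$. Mark quantities computed from them with a superscript 0.

Actual and shadow records differ only in attended periods. The decision to attend is independent of the current draws. So the differences $\xi_s-\xi^0_s$ in successive attended periods are terms of an i.i.d. sequence with mean $v$. By the strong law, there is a finite random $K'$ such that
$$|S_t-S^0_t-N_tv|\le N_t|v|/6+K'\qquad\text{for all }t.$$
For $|\zeta|\le1/2$ we have $\zeta-\zeta^2\le\log(1+\zeta)\le\zeta$. Together with (A.6), this gives, for $u\in\delta_jD$,
$$\log\frac{\Lambda_t(u)}{\Lambda^0_t(u)}\ge N_t\Big(u\cdot v-B^2|u|^2-\frac{|u||v|}{6}\Big)-K'|u|\ge-K'|u|.$$
Hence $I_t(\delta_jD)\ge I^0_t(\delta_jD)/2$ for all $t$ and all large $j$.

By Lemma A.4, $\kappa\rho I^0_t(\delta_jD)\ge8/\lambda_j$ for arbitrarily large $j$ and $t$. So infinitely many dates are primed, and the agent learns almost surely by Lemma A.3. ∎

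### A.4. Proposition 2 When the Series Converges

Suppose (1) fails. Then $H$ is finite and $\sum_j\delta_j^kH(\delta_j)\le2\sum_nF(1/n)^k<\infty$. For $j\ge j_0$, define smoothed weights
$$\beta_j=\sum_{i\ge j_0}2^{-|i-j|/2}\big[\delta_i^k(H(\delta_i)+2)+i^{-2}\big],\qquad w_j=\beta_j\delta_j^{-k}.$$
They satisfy
$$\sum_j\beta_j<\infty,\quad \beta_j\ge j^{-2},\quad \frac{\beta_j}{\beta_i}\le2^{|i-j|/2},\quad w_j\ge2,\quad F(1/w_j)\le\delta_j. \tag{A.7}$$
Put $\nu=1/(2k+2)$. For $0<\zeta\le1$, let $l=\lfloor2\nu\log_2(1/\zeta)\rfloor$. Then $w_{j+l}\le2^{(k+1)l}w_j\le w_j/\zeta$, so
$$F(\zeta/w_j)\le\delta_{j+l}\le2\delta_j\zeta^{2\nu}. \tag{A.8}$$

Divide each shell $\{\delta_{j+1}<|u|\le\delta_j\}$ into $2k$ *cells*, according to which of $\pm u_1,\dots,\pm u_k$ is largest. Every point of the closed convex hull of such a cell has norm in $[\delta_j/(2\sqrt k),\delta_j]$. For a cell $\Gamma$ in shell $j=j(\Gamma)$, put $Y_t^\Gamma=\rho w_jI_t(\Gamma)$. Define
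$$Y_t=\sum_\Gamma Y^\Gamma_t,\qquad\Phi_t=\sum_\Gamma\big[Y_t^\Gamma-(Y_t^\Gamma)^{1+\nu}\big].$$
By (A.7) and (A.1), $Y_0\le C\rho$ and $Y_{t+1}\le\frac32Y_t$.

**LEMMA A.5.** *There is a constant $\bar Y>0$ such that, at every near date $t\ge t_0$ with $Y_t\le\bar Y$:*

*(a) $O_t\le1/w_i$ for an index $i$ with $\delta_i\asymp|S_t|/t+t^{-1/2}$;*

*(b) $E[\Phi_{t+1}|\mathcal F_t]\le\Phi_t$.*

*Proof.* Let $\hat\delta=|S_t|/t+t^{-1/2}$, and let $\mu$ have density $\Lambda_t/L_t$ on $U$. For each fixed $\ell>-k$,
$$\int|u|^\ell\,d\mu\le C\hat\delta^{\,\ell}. \tag{A.9}$$
For $\ell\ge0$, this is immediate from the density bound in Lemma A.2(a). For $\ell<0$, the region $|u|\ge\hat\delta/4$ contributes at most $C\hat\delta^\ell$. On the remaining region the density is at most $Ct^{k/2}e^{-ct\hat\delta^2}$. That region contributes at most $C\hat\delta^{\ell}(t\hat\delta^2)^{k/2}e^{-ct\hat\delta^2}\le C\hat\delta^\ell$.

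By (A.9) with $\ell=\pm1/2$ and Markov's inequality, $\mu$ puts mass at least $1/2$ on $\{c\hat\delta\le|u|\le C\hat\delta\}$. This set meets boundedly many cells. So some cell $\Gamma^*$, in a shell $i$ with $\delta_i\asymp\hat\delta$, has $I_t(\Gamma^*)\ge cL_t$. Write $Y^*=Y_t^{\Gamma^*}$. Then
$$O_t\le C\rho L_t\le CY^*/w_i.$$
For small $\bar Y$ this proves (a). Since $\hat\pi_t\le O_t$, (A.7) and (A.8) also give
$$\eta_t\le1/2,\qquad\eta_t\le C\delta_i(Y^*)^{2\nu}. \tag{A.10}$$

Next, (A.7) implies
$$\frac{\delta_jw_j}{\delta_iw_i}\le(\delta_j/\delta_i)^{1/2-k}+(\delta_j/\delta_i)^{3/2-k}.$$
Both exponents exceed $-k$, so (A.9) yields
$$\sum_\Gamma\delta_{j(\Gamma)}Y_t^\Gamma=\rho L_t\sum_j\delta_jw_j\,\mu(\text{shell }j)\le C\rho L_t\delta_iw_i\le C\delta_iY^*. \tag{A.11}$$

For a cell in shell $j$, write $Y^\Gamma_{t+1}=Y^\Gamma_t(1+\zeta)$ as in (A.1). Conditional on $\mathcal F_t$, we have $|E\zeta|\le C\eta_t\delta_j$ and $E\zeta^2\ge(1-\eta_t)|\bar u_t|^2\ge c\delta_j^2$. Moreover $(1+\zeta)^{1+\nu}\ge1+(1+\nu)\zeta+c\zeta^2$ for $|\zeta|\le1/2$. The expected change in this cell's term of $\Phi$ is therefore at most
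$$C\eta_t\delta_jY^\Gamma_t-c\delta_j^2(Y^\Gamma_t)^{1+\nu}.$$
Sum over cells, keep only the negative term of $\Gamma^*$, and apply (A.10) and (A.11):
$$E[\Phi_{t+1}-\Phi_t|\mathcal F_t]\le\delta_i^2(Y^*)^{1+\nu}\big(C(Y^*)^\nu-c\big).$$
This is nonpositive if $\bar Y$ is small. ∎

Reduce $\bar Y$ so that $Y_t/2\le\Phi_t\le Y_t$ whenever $Y_t\le3\bar Y/2$. Let $\mathcal D$ be the event that $\hat\pi_t=t^{-k/2+o(1)}$.

**LEMMA A.6.** *If $n\ge n_0$ and date $n$ is not far, then*
$$\Pr(\mathcal D^c|\mathcal F_n)\le2Y_n/\bar Y+\Pr(\text{some }t\ge n\text{ is irregular}\,|\,\mathcal F_n).$$

*Proof.* We may assume $Y_n\le\bar Y$. Let $\sigma$ be the first $t\ge n$ that is irregular or has $Y_t>\bar Y$.

No date in $[n,\sigma)$ is far. Indeed, suppose $t$ is not far and $t+1<\sigma$. Then $t+1$ is near, so $O_{t+1}\le1/2$ by Lemma A.5(a). It is also regular, so it is not far, by Lemma A.2(b).

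Hence $\Phi_{t\wedge\sigma}$, $t\ge n$, is a nonnegative supermartingale. By Ville's inequality, the conditional probability that $\sigma<\infty$ and $Y_\sigma>\bar Y$ is at most $2Y_n/\bar Y$.

It remains to show that $\sigma=\infty$ implies $\mathcal D$. In that case all $t\ge n$ are near with $O_t\le1/2$, so $|S_t|=O(\sqrt{t\log t})$ by Lemma A.2(a). The index in Lemma A.5(a) then has $\delta_i=t^{-1/2+o(1)}$ and $i=O(\log t)$. Therefore
$$c\rho\,t^{-k/2}\le O_t\le i^2\delta_i^k=t^{-k/2+o(1)}.\qquad∎$$

To finish the proof of Proposition 2, fix any $\rho$. For each large $n$, choose a history with $\|P_n-Q\|\le C/n$. It has positive probability, since $\eta_t<1$ and $Q$ has full support. At this history date $n$ is not far, and $|S_n|\le C$. Lemma A.2(a) gives $\Lambda_n(u)\le Ce^{-cn|u|^2}$. By dominated convergence,
$$Y_n\le C\rho\sum_j\beta_je^{-cn\delta_j^2}\longrightarrow0.$$
By Lemmas A.1 and A.6, the conditional probability of $\mathcal D$ tends to one. Hence $\Pr(\mathcal D)>0$. ∎

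### A.5. Proposition 3 and Corollary 2

Let $n=\lceil\log^{11}(1/\rho)\rceil$. For small $\rho$, we have $n\ge n_0$ and $\epsilon_n\le\rho^2$.

*Upper bound.* Choose $j$ with $1/(2n)<\delta_j\le1/n$, so that $w_j\le Cn^k$. Let $\tau$ be the first date with $O_t>1/w_j$. Before $\tau$, $\eta_t\le1/n$ by (A.7). On $\mathcal F_{\tau\wedge n}$, the density of the true law relative to the i.i.d. law $Q^\infty$ is thus at most $(1+C/n)^n\le C$.

Let $\Pi_t=\prod_{s\le t}Q(y_s|x_s)$. Under $Q^\infty$, the numerator of the fraction in (A.2), divided by $\Pi_t$, is a nonnegative martingale with mean one. By (A.3), the denominator is at least $c(t+1)^{-|X|}\Pi_t$. Ville's inequality and the density bound give
$$\Pr(\tau\le n)\le C\rho\,n^{k+|X|}.$$
The process $Y_t$ is also a martingale under $Q^\infty$, so $E[Y_n\mathbf 1\{\tau>n\}]\le CY_0\le C\rho$.

If $\tau>n$ and date $n$ is regular, then it is not far. Lemmas A.1 and A.6 now yield
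$$\Pr(\text{the agent learns})\le\Pr(\mathcal D^c)\le C\rho\,n^{k+|X|}+C\rho+2\epsilon_n.$$

*Lower bound.* Let $\delta=1/n$, which is below $F(1/2)$ for small $\rho$. By (A.1) and (A.6), $I_t=I_t(\delta D)$ is a submartingale under the true law. Let $\tau'$ be the first date with $I_t\ge2/(\kappa\rho)$. The stopped process is bounded by $3/(\kappa\rho)$, so it converges.

On $\{\tau'=\infty\}$ its limit is zero. To see this, note that the relative change $\bar u_t\cdot\xi_{t+1}$ is at most $C\delta$ in absolute value. Its conditional second moment is at least
$$(1-\eta_t)|\bar u_t|^2+\eta_t(\bar u_t\cdot v)^2\ge c\delta^2.$$
By the conditional Borel–Cantelli lemma, relative changes of size at least $c\delta$ occur infinitely often, which rules out a positive limit. It follows that
$$\Pr(\tau'<\infty)\ge\kappa\rho I_0/3\ge c\rho\,n^{-k}.$$

Each period multiplies $I_t$ by at most $1+C/n$, so $\tau'\ge n$ for small $\rho$. When finite, $\tau'$ is primed with $\lambda=2$. By Lemma A.3,
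$$\Pr(\text{the agent learns})\ge\tfrac12\Pr(\tau'<\infty)-\epsilon_n\ge c\rho\,n^{-k}.$$
Since $\rho/\pi_Z\to1$, the two bounds prove Proposition 3. ∎

*Proof of Corollary 2.* Suppose the agent dismisses $z$. All large dates are regular and have $O_t\le1$, so they are not far. Lemma A.2(a) gives $|S_t|=O(\sqrt{t\log t})$, and Lemma A.1 then gives $A_t=O(\sqrt{t\log t})$. By Lévy's extension of the Borel–Cantelli lemma, $N_t/A_t\to1$ if $A_t\to\infty$, and $N_t$ is bounded otherwise. This proves the first claim.

For the second, $\alpha k>1$ makes (1) fail, so $\mathcal D$ has positive probability. On $\mathcal D$, $\eta_t=t^{-\alpha k/2+o(1)}$. Since $\alpha k<2$, both $A_t$ and $N_t$ equal $t^{1-\alpha k/2+o(1)}$. ∎

## References

Brewer, W. F., and J. C. Treyens (1981). "Role of Schemata in Memory for Places." *Cognitive Psychology*, 13.

Dembo, A., A. Kagan, and L. A. Shepp (2001). "Remarks on the Maximum Correlation Coefficient." *Bernoulli*, 7.

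Diaconis, P., and D. Freedman (1990). "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities." *Annals of Statistics*, 18.

Frick, M., R. Iijima, and Y. Ishii (2023). "Belief Convergence under Misspecified Learning: A Martingale Approach." *Review of Economic Studies*, 90.

Fudenberg, D., G. Lanzani, and P. Strack (2024). "Selective-Memory Equilibrium." *Journal of Political Economy*, 132.

Gagnon-Bartsch, T., M. Rabin, and J. Schwartzstein (2023). "Channeled Attention and Stable Errors." Working paper.

Jin, D. J. (2026). "Singular Equilibrium and Selection of Narratives." arXiv:2610.11615.

Robbins, H., and D. Siegmund (1970). "Boundary Crossing Probabilities for the Wiener Process and Sample Sums." *Annals of Mathematical Statistics*, 41.

Sasai, T., K. Miyabe, and A. Takemura (2019). "Erdős–Feller–Kolmogorov–Petrowsky Law of the Iterated Logarithm for Self-Normalized Martingales: A Game-Theoretic Approach." *Annals of Probability*, 47. arXiv:1504.06398.

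Schwartzstein, J. (2014). "Selective Attention and Learning." *Journal of the European Economic Association*, 12.

Schwarz, G. (1978). "Estimating the Dimension of a Model." *Annals of Statistics*, 6.
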